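# FROM COUNTERFACTUAL PREFERENCES TO COUNTERFACTUAL PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments do not in general reveal an agent's counterfactual preferences, so an evaluator has to ask for them. How much do the answers give away? A ranking carries no magnitudes, and experiments confine counterfactual probabilities only to wide intervals. We show that, together, they determine *differences* of counterfactual probabilities almost exactly when there are many actions. For $k$ independently drawn actions, two rankings confine the difference in harm between two actions to an interval of width $(2+o(1))\log k/(k\|\rho\|)$, where $\|\rho\|$ is the operator norm of the density of the actions. For evidence with $n$ values, a matroid criterion decides whether a set of rankings determines a given difference, only its sign, or neither. Determining all differences takes $n$ rankings. For $n\ge3$, any $n$ rankings that suffice leave a width of

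$$k^{-1}\exp\big((1+o(1))\sqrt{2\log(n-1)\log k}\big).$$

## 1 INTRODUCTION

A physician may be unable to say how likely a drug is to harm a patient, yet be quite willing to rank drugs in hindsight. She can say which would have served best the patients who did not recover, and which would have been safest for those who did. An AI agent can be asked the same questions.

*A Causal Hierarchy for Agents* (Anonymous, 2026) shows why asking is necessary. Its starting point is that a ranking is coarser than the probabilities behind it, and so might escape the Causal Hierarchy Theorem (Bareinboim et al., 2022). It proves that rankings do not escape. In particular, a harm ranking is typically undetermined by experiments once the number of actions is large.

We ask the converse question. Suppose that the evaluator knows the experiments and is told some counterfactual rankings. How much of the counterfactual layer remains hidden? Our main result is that,

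*With many actions, experiments and a few counterfactual rankings determine by how much one action is counterfactually better than another, to within $k^{-1+o(1)}$.*

The limit that hides preferences from experiments therefore also makes them nearly as informative as numbers.

That enough order fixes a scale is an old idea in conjoint measurement (Debreu, 1960; Krantz et al., 1971) and ordinal embedding (Shepard, 1966). Here the menu is finite, the evaluator cannot design it, and no lotteries are offered. We determine which rankings suffice and give matching upper and lower bounds on what they leave open. The precision is much finer than the spacing $k^{-1/n}$ of the actions, viewed as points in $\mathbb R^n$. It is also finer than the error $k^{-1/2}$ of converting ranks to quantiles of a known distribution.

## 2 AGENTS, EVIDENCE, AND QUESTIONNAIRES

### 2.1 Agents and their counterfactual preferences

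Following Anonymous (2026), an agent consists of a structural causal model (SCM) and a known utility $\mathcal U(Y)\in\{0,1\}$. We take the variables to be an action $X$ and a later outcome $Y$, with finite domains and arbitrary confounding. The *experiments* are $P(X,Y)$ and the law of each potential outcome $Y_a$.

The *menu* is a set $[k]=\{1,\dots,k\}$ of values of $X$. The *evidence* $E\in[n]$, with $n\ge2$, is a function of the factual pair $(X,Y)$, and $p_i=P(E=i)>0$.

**Definition 1** (Profile)**.** The profile of action $a$ is the vector $z_a\in\mathbb R^n$ with $z_{a,i}=P(\mathcal U(Y_a)=1,\,E=i)$. For $\beta\subseteq[n]$, write $z_a(\beta)=\sum_{i\in\beta}z_{a,i}$.

The agent's preference given $\beta$ orders the menu by $\mathbb E[\mathcal U(Y_a)\mid E\in\beta]$, or equivalently by $z_a(\beta)$. The experiments give the success rate $z_a([n])$. If $E\in\gamma$ means factual success, then $P(E\in\gamma)-z_a(\gamma)$ is the probability that switching to $a$ does harm.

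### 2.2 Questionnaires and rivals

**Definition 2** (Rival)**.** A *questionnaire* $\mathcal B$ is a family of nonempty proper subsets of $[n]$. A *rival* is an agent with the same utility, the same experiments, and the same ranking of the menu given each $\beta\in\mathcal B$.

**Definition 3** (Width)**.** For a nonempty proper $\gamma\subset[n]$, the *contrast* is $\Delta_\gamma=z_1(\gamma)-z_2(\gamma)$. The *width* $W_\gamma$ is the diameter of the set of contrasts of all rivals.

Contrasts are the appropriate target because adding the same small zero-sum vector to every profile changes no ranking and no success rate.

**Example 1.** Half of all patients recover under current care. Four new drugs $a,b,c,d$ have success rates $0.50,0.40,0.59,0.61$. Write $f$ and $s$ for the coordinates of a profile on factual failure and success. The experiments place the excess harm of $a$ over $b$, which is $s_b-s_a$, anywhere in $[-0.5,0.4]$.

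Suppose the agent reports $c\prec a\prec d$ given failure and $c\prec b\prec d$ given success. Adding these inequalities gives $0.59<f_a+s_b<0.61$. Since $f_a+s_a=0.50$, the excess harm lies in $(0.09,0.11)$. □

## 3 WHAT COUNTERFACTUAL RANKINGS DETERMINE

**Assumption 1** (Random menu)**.** As $k\to\infty$, the numbers $n,p_1,\dots,p_n$ are fixed and $\max_{a\le k}P(X=a)\to0$. The profiles are independent with a bounded, lower semicontinuous density $\rho$. The open set $D=\{\rho>0\}$ is connected, and its closure lies in $\prod_i(0,p_i)$.

A uniform density on an open box is an example. The assumption concerns only the true agent: rivals are arbitrary SCMs, and the evaluator need not know $\rho$. By symmetry, actions $1,2$ represent a typical pair. We write *w.h.p.* for "with probability tending to one", and $o(1)$ terms tend to zero in probability.

Identify each set $\beta$ with its indicator vector $\mathbf 1_\beta$. A *circuit* is a minimal linearly dependent subfamily of $\mathcal B\cup\{[n]\}$. Call two members *linked* if they are equal or lie in a common circuit. This is an equivalence relation, and the spans $L_0,\dots,L_q$ of its classes form a direct sum (Whitney, 1935). Let $L_0$ be the span of the class of $[n]$.

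**Theorem 1** (Trichotomy)**.** *Under Assump. 1, for every questionnaire and every nonempty proper $\gamma$:*

*(a) If $\mathbf 1_\gamma\in L_0$, then $W_\gamma=k^{-1+o(1)}$.*

*(b) If $\mathbf 1_\gamma\in L_j$ for some $j\ge1$, then w.h.p. all rivals agree on the sign of the contrast, but $W_\gamma\ge c|\Delta_\gamma|$ for a constant $c>0$.*

*(c) Otherwise, with probability bounded away from zero, some rival strictly reverses the preference between actions 1 and 2 given $\gamma$.*

Rankings in one class are thus forced onto a common scale, and the experiments fix the unit of that scale in their own class.

**Example 2.** Let $n=4$ and $\gamma=\{1,2\}$. The questions $\{1\},\{2\},\{3\}$ give case (c), although numerical answers to them would determine every profile. Adding $\{1,2,3\}$ gives case (b), so a preference that was never requested becomes predictable. Adding $\{4\}$ as well gives case (a). □

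Call $\mathcal B$ *complete* if $L_0=\mathbb R^n$.

**Corollary 1** (All preferences give all contrasts)**.** *The following are equivalent: (i) for every $\gamma$, w.h.p. all rivals agree on the sign of the contrast; (ii) for every $\gamma$, $W_\gamma\to0$; (iii) $\mathcal B$ is complete. The smallest complete questionnaires have exactly $n$ questions.*

We now turn to exact rates. Let $\rho_\gamma$ be the density of $(z_a(\gamma),z_a(\gamma^c))$, and let $\|\rho_\gamma\|$ be the norm of the integral operator on $L^2(\mathbb R)$ with this kernel.

**Theorem 2** (Two rankings)**.** *Under Assump. 1, if $\mathcal B=\{\gamma,\gamma^c\}$, then*

$$W_\gamma=\frac{2+o(1)}{\|\rho_\gamma\|}\cdot\frac{\log k}{k}.$$

If $\rho_\gamma$ is uniform on a rectangle of area $A$, the width is asymptotic to $2\sqrt A\,\log k/k$. Each bound in Ex. 1 used one intermediate action. The optimal bounds pass through long chains of them.

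A different rate appears when more kinds of evidence are covered with as few questions as possible.

**Theorem 3** (Smallest complete questionnaires)**.** *Under Assump. 1, let $n\ge3$ and let $\mathcal B$ be complete with $n$ questions. For every nonempty proper $\gamma$,*

$$W_\gamma=\frac1k\exp\Big((1+o(1))\sqrt{2\log(n-1)\,\log k}\Big).$$

To see where this rate comes from, suppose a rival raises one coordinate of one profile by $H/k$. It must also raise about $H$ neighbours in that ranking. Each neighbour has a fixed success rate and compensates in its other $n-1$ coordinates, which disturbs further neighbours. At step $j$ the disturbance has size $H(n-1)^{-j}/k$, and the number of affected actions grows by a factor $H(n-1)^{-j}$. In total about $\exp(\log^2H/(2\log(n-1)))$ actions are affected. The proof shows that the change is possible essentially until this number reaches $k$.

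**Corollary 2** (Best possible order)**.** *Every questionnaire has $W_\gamma\ge c\log k/k$ w.h.p., for some $c>0$. The at most $2(n-1)$ questions $\{i\},\{i\}^c$ with $i<n$ attain this order for all $\gamma$.*

## 4 DISCUSSION

**Evaluations.** The constraints on a rival's profiles are linear, so an evaluator can compute valid bounds by linear programming for any menu. Assump. 1 serves only to say how narrow they are. For binary utility, the harm-penalized objective of Richens et al. (2022), with the factual outcome as baseline, is affine in the profile. Two rankings therefore predict the choice between a typical pair of actions for any fixed penalty weight.

**Counterfactual bounds.** The sharp bounds from experiments (Tian & Pearl, 2000; Anonymous, 2026) do not shrink as the menu grows. Our bounds use additional information, but that information is ordinal and places no structural restriction on the SCM. Richens & Everitt (2024) recover interventional beliefs from policies under shifts of the environment. Koch et al. (2026) axiomatize preferences over distributions of potential outcomes, where the object to be recovered is the utility.

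**Order and measurement.** The sign statement in Thm. 1(b) adapts the standard sequences of conjoint measurement (Krantz et al., 1971). The closest finite-sample results we know concern ordinal embedding from distance comparisons. Arias-Castro (2017) obtains error $O((\log k/k)^{1/d})$ for $k$ random points in dimension $d$. Ellenberg & Jain (2019) find the optimal worst-case exponent on the line and suggest that random points admit an exponent independent of dimension. Our comparisons differ from theirs, so we do not settle that question, but we prove such an exponent here and identify the next-order term.

Thm. 2 reduces to distances in a directed, inhomogeneous variant of the small-world model of Barbour & Reinert (2001), and we borrow their growth from both endpoints. Operator norms play a similar role for inhomogeneous random graphs (Bollobás et al., 2007). We know of no precedent for Thm. 3.

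**Limitations.** Experiments and rankings are assumed exact, and the rates rely on independent profiles. For a general complete questionnaire we prove the rate $k^{-1+o(1)}$ but do not identify its lower-order factor.

## 5 CONCLUSION

A single ranking is a coarse description of an agent's counterfactual beliefs. Several rankings that are linked to the experiments fix counterfactual contrasts to nearly $1/k$. For large random menus, an evaluator who can predict all counterfactual preferences over the evidence can also measure their strength.

### AI use statement

This paper, including its proofs, was produced by an AI system. It reports no experiments.

# A RELATIONSHIP TO THE AGENT CAUSAL HIERARCHY

Anonymous (2026) treats the empty questionnaire, for which every $\gamma$ falls under Thm. 1(c). Its product measure draws success rates independently across actions, and Assump. 1 does the same for whole profiles. Its notion of collapse is exact, whereas our statements are asymptotic and concern a typical pair. The gap it draws between determined preferences and determined probabilities survives here as case (b).

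That paper also allows contexts and mediators. Our results carry over within a fixed context. The upper bounds use only success rates and rankings, and for the lower bounds its re-pairing lemma (Lem. 1 there) performs the construction in our Lem. 1.

# B RIVALS AND CIRCUITS

Throughout, $k$ is large and $c,C$ are positive constants that may change from line to line. Primes mark the quantities of a rival.

**Lemma 1** (Realizing profiles)**.** *There is $\varepsilon_0>0$ such that any vectors $z'_a$ with $z'_a([n])=z_a([n])$ and $\|z'_a-z_a\|_\infty\le\varepsilon_0$ for all $a\le k$ are the profiles of an SCM with the same experiments.*

*Proof. Strategy.* We redistribute the successes of $a$ among the units that did not take it.

By Assump. 1, for small $\varepsilon_0$ we have $P(X=a)\le z'_{a,i}\le p_i-P(X=a)$. Hence

$$q_{a,i}:=z'_{a,i}-P(X=a,E=i,\mathcal U(Y)=1)\in[0,\,P(X\ne a,E=i)],$$

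and $\sum_iq_{a,i}=P(X\ne a,\mathcal U(Y_a)=1)$.

Draw $(X,Y)$ from $P$, set $Y_X=Y$, and let $i$ be the resulting evidence. For each menu action $a\ne X$, draw a bit with mean $q_{a,i}/P(X\ne a,E=i)$. Then draw $Y_a$ from its original law given that $X\neq a$ and that $\mathcal U(Y_a)$ equals this bit. Draw any remaining potential outcomes from their original laws given $(X,Y)$. Using $(X,(Y_a)_a)$ as the exogenous variable gives the required SCM. □

**Circuit coordinates.** Almost surely no ranking has ties. So for each rival and each $\beta\in\mathcal B$ there is a nondecreasing $g_\beta:\mathbb R\to[0,1]$ with $z'_a(\beta)=g_\beta(z_a(\beta))$ for all $a$. Let $g_{[n]}$ be the identity.

A circuit $\{\beta_0,\dots,\beta_m\}$ has $m\ge2$, because distinct nonzero indicators are never parallel. With any of its members as $\beta_0$, write $\mathbf 1_{\beta_0}=\sum_{i=1}^m\alpha_i\mathbf 1_{\beta_i}$, where all $\alpha_i\ne0$. Put $u_{a,i}=\alpha_iz_a(\beta_i)$ and $g_i(t)=\alpha_ig_{\beta_i}(t/\alpha_i)$. The $g_i$ are bounded and nondecreasing, and

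$$\sum_ig_i(u_{a,i})=g_{\beta_0}\Big(\sum_iu_{a,i}\Big)\qquad\text{for all }a.\tag{1}$$

The map $z_a\mapsto u_a\in\mathbb R^m$ is a linear surjection. Under any such map the image density is bounded, lower semicontinuous by Fatou's lemma, and positive exactly on the image of $D$. In particular, it is locally bounded below there.

**Lemma 2** (Floor)**.** *For every $\mathcal B$ and $\gamma$, w.h.p. $W_\gamma\ge c\log k/k$.*

*Proof. Strategy.* We move each action by an amount that decreases with its distance from action 1.

For each $\beta\in\mathcal B$, join $a$ and $b$ by an edge with label $\beta$ and length $|z_a(\beta)-z_b(\beta)|$. Let $d$ be the shortest-path distance. Some shortest path has distinct vertices and distinct consecutive labels.

For $\beta\ne\beta'$, the pair $(z_a(\beta),z_a(\beta'))$ has bounded density and support. So the $j$ edge lengths of a specified path of this kind have joint density at most $C^j$. Therefore

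$$P(d(1,2)\le R)\le\sum_{j\ge1}k^{j-1}(CR)^j/j!\le e^{CkR}/k,$$

which vanishes for $R=c\log k/k$ with $c$ small.

Choose $i\in\gamma$ and $i'\notin\gamma$, and set $z'_a=z_a+\frac12(R-d(1,a))_+(e_i-e_{i'})$. Each difference $z_a(\beta)-z_b(\beta)$ changes by at most half its size. By Lem. 1 this is a rival, and w.h.p. its contrast is larger by $R/2$. □

# C TWO RANKINGS

*Proof of Thm. 2. Strategy.* The width is a round-trip distance in a directed graph. We bound this distance below by counting paths and above by growing trees from both ends.

*Reduction.* Put $x_a=z_a(\gamma)$ and $y_a=-z_a(\gamma^c)$. Since success rates are fixed, a rival adds the same number $\delta_a$ to $x_a$ and $y_a$. Draw an arrow $a\to b$ of length $x_b-x_a$ whenever this is positive, and likewise for $y$. Both rankings are preserved exactly when $\delta_a-\delta_b$ is less than the length of every arrow $a\to b$.

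For the directed distance $d$, this gives $-d(2,1)<\delta_1-\delta_2<d(1,2)$. Conversely, if $d(1,2)\le\varepsilon_0$, then $\delta_a=s\min\{d(a,2),d(1,2)\}$ defines a rival for each $s\in(0,1)$, by Lem. 1. The same holds with 1 and 2 exchanged. Thus $W_\gamma=d(1,2)+d(2,1)$ whenever both distances are at most $\varepsilon_0$.

Let $f$ be the density of $(x_a,y_a)$, let $F$ be its integral operator, and put $\lambda=\|F\|=\|\rho_\gamma\|$. By symmetry it suffices to show that $d(1,2)=(1+o(1))\log k/(\lambda k)$. Fix a small $\varepsilon>0$.

*Lower bound.* We may restrict to self-avoiding paths that alternate between the two kinds of arrow. For $\mu>\lambda$, the operator

$$(J\phi)(x)=\int_x^\infty\mu k\,e^{-\mu k(t-x)}\phi(t)\,dt$$

is a contraction on $L^2$. Give a path the weight $e^{-\mu k\cdot\text{length}}$, or zero if one of its arrows is absent. A specified alternating path with $j$ arrows has expected weight

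$$(\mu k)^{-j}\langle\phi,\,JFJF^\top\cdots J\psi\rangle\le C\lambda^{j-1}(\mu k)^{-j}.$$

Here $\phi,\psi$ are marginals of $f$, and there are $j-1$ factors alternating between $F$ and $F^\top$, starting with either. There are at most $2k^{j-1}$ such paths from 1 to 2, so the total expected weight is $O(1/k)$. By Markov's inequality, $d(1,2)\le(1-\varepsilon)\log k/(\mu k)$ has probability $O(k^{-\varepsilon})$. Let $\mu\downarrow\lambda$.

*Upper bound.* Condition on points 1 and 2. On each square of a dyadic grid, let $f_0$ be the infimum of $f$. Join a column to a row when $f_0>0$ on their common square. Reset $f_0$ to zero outside the component containing the square of point 1.

Since $f$ is lower semicontinuous and $\{f>0\}$ is connected, $f_0\to f$ almost everywhere and in $L^2$ as the mesh shrinks. Fix a mesh $h$ for which $f_0$ is positive at both points and has operator norm $\lambda_0>(1-\varepsilon)\lambda$. The other $k-2$ points can be coupled to contain, w.h.p., independent Poisson processes $\Pi$ and $\Pi'$ with intensities $(1-2\varepsilon)kf_0$ and $\varepsilon kf_0$. Set

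$$\lambda_1=(1-\varepsilon)(1-2\varepsilon)\lambda_0,\qquad\tau=(\tfrac12+\varepsilon)\log k/\lambda_1,\qquad R=(\tau+1)/k.$$

Start an upward particle at $x_1$ and a downward particle at $x_2$ on the $x$-axis. Particles move at speed $1/k$ until time $\tau+1$. When a particle passes one coordinate of a point of $\Pi$, it creates a particle with the same direction at that point's coordinate on the other axis, provided this location is *allowed*.

Forbid all locations within $2R$ of a grid line or of an earlier starting location on the same axis. While there are at most $k^{3/4}$ particles, this removes a fraction $o(1)$ of each column and row. Forbid further locations so that the allowed fraction of each is exactly $1-\varepsilon$.

Particles now stay in their column or row and sweep disjoint intervals. Swept locations are never allowed, so no region of the plane is examined twice. Hence, until there are $k^{3/4}$ particles, the upward and downward populations are multitype pure birth processes. The birth rate between a column and a row is $(1-\varepsilon)(1-2\varepsilon)hf_0$, evaluated on their square. This rate matrix is irreducible and has largest eigenvalue $\lambda_1$.

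In such a process, $e^{-\lambda_1t}$ times the number of particles of each type converges almost surely to a positive finite limit (Athreya & Ney, 1972, Sec. V.7). So w.h.p. each type has $k^{1/2+\varepsilon+o(1)}$ particles of each direction throughout $[\tau,\tau+1]$, and the cap $k^{3/4}$ is not reached.

Fix a square with $f_0>0$. The upward particles in its column sweep a set of length at least $k^{-1/2+\varepsilon/2}$, as do the downward particles in its row. The product of these sets has $\Pi'$-intensity at least $ck^\varepsilon$, so w.h.p. it contains an action $b$. Tracing ancestors gives $d(1,b)\le R$ and $d(b,2)\le R$. Thus $d(1,2)\le2R$, and letting $\varepsilon\downarrow0$ completes the proof. □

# D SMALLEST COMPLETE QUESTIONNAIRES

In this appendix $u_1,\dots,u_k$ are i.i.d. points of $\mathbb R^m$ with bounded density and bounded support, and $r=m-1$.

## D.1 Large changes are impossible

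**Lemma 3** (Rigidity)**.** *Let $m\ge2$, fix $B$, and suppose the density is bounded below on $Q=[0,1]^m$. W.h.p. the following holds for all nondecreasing $g_1,\dots,g_m:[0,1]\to[-B,B]$. If $\delta_i=g_i-\mathrm{id}$ satisfy $\sum_i\delta_i(u_{a,i})=0$ for every $u_a\in Q$, then there are numbers $\kappa_i$ with*

$$|\delta_i-\kappa_i|\le k^{-1}(\log k)^{16}\exp\sqrt{2\log r\log k}\qquad\text{on }[\tfrac14,\tfrac34].$$

*Proof. Strategy.* We first show that each $\delta_i$ is nearly constant outside a small set. We then show that one large deviation would spread to a larger set. Only sample points in $Q$ are counted.

*Step 1: nearly constant outside a small set.* Let $\eta=(\log k)^{-4}$, and divide $[0,1]$ into $N=\lfloor k/\log^{10}k\rfloor$ equal intervals. Each $\delta_i$ has total variation at most $2B+1$. So it oscillates by at most

$$\tau=(2B+1)/(\eta N)=O(k^{-1}\log^{14}k)$$

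on all but $\eta N$ exceptional intervals. Let $f_i$ be the step function that agrees with $\delta_i$ at left endpoints, and let $S=\{u\in Q:|\sum_if_i(u_i)|>m\tau\}$.

Every sample point in $S$ has a coordinate in an exceptional interval. By Chernoff's bound, w.h.p. each interval contains at most $Ck/N$ points in each coordinate. Hence $S$ contains at most $C\eta k$ points.

All possible sets $S$ are unions of two half-spaces in the $mN$ interval indicators, so they form a class of VC dimension $O(N)$. Over such a class, empirical and true probabilities differ w.h.p. by $O(\sqrt{N\log k/k})=o(\eta)$, uniformly (Vapnik & Chervonenkis, 1971). Thus $S$ has volume $O(\eta)$.

By Fubini's theorem and Markov's inequality, there is $u^*\in Q\setminus S$ such that every axis-parallel line through $u^*$ meets $S$ in length $O(\eta)$. So $|f_i(t)-f_i(u_i^*)|\le2m\tau$ outside a set of length $O(\eta)$. Put $\kappa_i=f_i(u^*_i)-\frac1m\sum_jf_j(u^*_j)$. Then $\sum_i\kappa_i=0$ and

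$$|\delta_i-\kappa_i|\le(2m+2)\tau\quad\text{outside a set of length }O(\eta).\tag{2}$$

*Step 2: two properties of the sample.* Let $T=\lceil\sqrt{2\log k/\log r}\,\rceil$ if $r\ge2$, and $T=\lceil\log k\rceil$ if $r=1$. Put $w_j=w_0r^{-j}$ and $\ell_j=kw_j$, choosing the integer $1/w_0$ so that $\log^3k\le\ell_T\le2\log^3k$.

A *$j$-block* is a coordinate together with one interval of the partition of $[0,1]$ into lengths $w_j$. W.h.p., for all $j\le T$:

(P1) Each $j$-block contains at least $c\ell_j$ points whose other coordinates lie in $[\frac14,\frac34]$.

(P2) For any $M$ of the $j$-blocks with $1\le M\le ck/\ell_j^2$, fewer than $M\log k$ points have two coordinates in these blocks.

Property (P1) follows from Chernoff's bound. The count in (P2) is binomial with mean at most $Ck(Mw_j)^2\le M$, for small $c$. It reaches $M\log k$ with probability at most $(e/\log k)^{M\log k}\le k^{-3M}$. There are at most $k^M$ choices of blocks, so a union bound applies.

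*Step 3: spreading.* Call $|\delta_i-\kappa_i|$ the *deviation*. Suppose it is at least $h$ at some $t\in[\frac14,\frac34]$. Since $g_i$ is nondecreasing, the deviation is then at least $h-2w_j$ throughout a $j$-block adjacent to that of $t$. This is the next block if $\delta_i(t)>\kappa_i$, and the previous block otherwise.

Set $h_j=(\log^{12}k+2r(T-j))w_j$, so that $h_{j+1}=h_j/r-2w_j$. Call a $j$-block *bad* if the deviation is at least $h_j$ throughout it. Let $M_j$ be the number of bad $j$-blocks, and let $A_j=M_jw_j$ be their total length. The bound in the lemma exceeds $h_0+2w_0$. So if it fails, then $M_0\ge1$ and $A_0\ge1/k$.

By (P1), at least $c\ell_jM_j/m$ distinct points have one coordinate in a bad block and all others in $[\frac14,\frac34]$. The signed deviations at each point sum to zero, so one of those other coordinates has deviation at least $h_j/r$. Let these second coordinates occupy $M'_j$ blocks. By (P2),

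$$M_j+M'_j\ge\min\{ck/\ell_j^2,\ c\ell_jM_j/(m\log k)\}.$$

The deviation is at least $h_{j+1}$ throughout every bad block and throughout a neighbour of each of the $M'_j$ blocks. The partitions are nested, so

$$A_{j+1}\ge w_j\max\{M_j,M'_j/2\}\ge\min\{c/\ell_j,\ A_j\ell_j/\log^2k\}.$$

Since $\ell_j\ge r\log^2k$, induction gives

$$A_T\ge\min\Big\{c/\ell_{T-1},\ A_0\prod_{j<T}\frac{\ell_j}{\log^2k}\Big\}.$$

The product is at least $(\log k)^Tr^{T(T+1)/2}\ge k$. Hence $A_T\ge c/\log^3k\gg\eta$. As $h_T\ge k^{-1}\log^{15}k\gg\tau$, this contradicts (2). □

## D.2 Slightly smaller changes are possible

**Lemma 4** (Flexibility)**.** *Let $m\ge3$ and $0<\varepsilon<1$, and let $v\in\{-1,0,1\}^m$ have sum zero. W.h.p. there are $\frac12$-Lipschitz functions $\delta_1,\dots,\delta_m$, uniformly $o(1)$, such that $\sum_i\delta_i(u_{a,i})=0$ for all $a$, and*

$$\delta_i(u_{1,i})=hv_i,\qquad\delta_i(u_{2,i})=0,\qquad h\ge c_\varepsilon k^{-1}\exp\sqrt{2(1-\varepsilon)\log r\log k}.$$

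*Proof. Strategy.* We move action 1 using tent functions, and cancel each unwanted change by $r$ smaller tents in the other coordinates. The main task is to show that boundedly many tents overlap.

Let $T$ be the largest integer with $\Lambda:=r^{T(T+1)/2}\le k^{1-\varepsilon}$. Put $w_j=r^{T-j}/k$ for all $j\ge0$. Any product of distinct numbers $kw_j$ is at most $\Lambda$.

A *route* of length $j$ is a sequence $\pi=(b_0,i_0,\dots,b_j,i_j)$ of actions and coordinates such that $b_0=1$ and, for $s<j$,

$$b_{s+1}\ne b_s,\qquad i_{s+1}\ne i_s,\qquad|u_{b_{s+1},i_s}-u_{b_s,i_s}|\le w_s.$$

Its $s$-th edge joins $b_s$ to $b_{s+1}$ and has *label* $i_s$ and *tolerance* $w_s$. The route *covers* $(i,x)$ if $i=i_j$ and $|x-u_{b_j,i_j}|\le w_j$.

Consider a multigraph on $\nu$ specified distinct actions whose edges of each label form a forest. The density is at most a constant times a product of uniform densities. So all edges meet their tolerances with probability at most $C^\nu\prod_ew_e$. There are $T^{O(T)}=k^{o(1)}$ shapes of such multigraphs with $O(T)$ vertices and $O(T)$ possible tolerances. We use this estimate twice.

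*Claim 1. W.h.p. no route repeats an action, contains action 2, or has length $3T$.*

Consider a shortest offending route. In the first two cases it has $j\le3T$ edges but only $j-1$ free vertices. Any cycle in it uses two labels, so the estimate applies, and the expected number of such routes is at most $k^{o(1)}\Lambda/k\to0$. In the third case the expected number is at most

$$k^{o(1)}\prod_{s<3T}kw_s=k^{o(1)}r^{-3T(T-1)/2}\to0.$$

*Claim 2. There is $K=K(\varepsilon)$ such that w.h.p. no pair $(i,x)$ is covered by more than $K$ routes.*

Assume Claim 1, and list the routes $\pi_1,\pi_2,\dots$ that cover $(i,x)$. Extend each route after the first by an edge from its last action to the last action of $\pi_1$, with label $i$ and tolerance $2w_0$.

Starting from action 1, process the edges of these routes in order. Discard an edge if its ends coincide or are already connected by kept edges with the same label. Every kept edge either introduces a new action or joins two old ones. Call the latter kind *closing*.

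In each route after the first, the edge following a newly introduced action has a different label from the edge before it, and so is kept. The route ends at an old action. Hence any such route that keeps an edge has $q\ge1$ closing edges. In the first-moment estimate, its new vertices and kept edges contribute a factor at most

$$k^{-q}\cdot2r^T\Lambda\le k^{-q\varepsilon/2}.$$

The first route contributes at most $\Lambda\le k$.

Put $R=\lceil4/\varepsilon\rceil$. If the number of closing edges ever reaches $R$, stop at the end of the current route. The resulting multigraph has $O(T)$ vertices. The expected number of multigraphs arising in this way is at most $k^{1+o(1)-R\varepsilon/2}\to0$. So w.h.p., for all $(i,x)$ at once, there are fewer than $R$ closing edges.

Now form a bipartite graph $\Gamma$. One side consists of the actions of the multigraph. The other consists of the connected components of each label, including singletons. Join each action to its $m$ components. Then $\Gamma$ is connected, and its cycle space has dimension

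$$\#\text{kept edges}-\#\text{actions}+1=\#\text{closing edges}<R.$$

Each listed route gives a different walk in $\Gamma$ from action 1 to the $i$-component of the last action of $\pi_1$. These walks repeat no edge, because routes repeat no action and consecutive labels differ.

The edge sets of two such walks differ by an element of the binary cycle space, so at most $2^R$ edge sets occur. Each is a connected graph with at most two leaves and cycle rank below $R$. Its vertices of degree at least three therefore have total degree at most $6R$, and it can be traversed in at most $2(6R)!$ ways. This proves Claim 2.

*Construction.* Give each route $\pi$ of length $j$ an amplitude $A_\pi$ and a tent

$$t_\pi(x)=A_\pi\big(1-|x-u_{b_j,i_j}|/w_j\big)_+.$$

The route $(1,i)$ has amplitude $hv_i$, where $h=w_0/(2K)$. An extension $(\pi,b,i)$ has amplitude $-t_\pi(u_{b,i_j})/r$. Let $\delta_i$ be the sum of the tents of all routes with last coordinate $i$. By Claim 1 this sum is finite.

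Fix an action $b$. The contribution to $\sum_i\delta_i(u_{b,i})$ of a route not ending at $b$ is cancelled by its $r$ extensions to $b$. Only routes of length zero remain, and they contribute $h\sum_iv_i=0$. The required values at actions 1 and 2 follow from Claim 1.

Since $|A_\pi|\le hr^{-j}$, every tent has slope at most $h/w_0$. By Claim 2, each $\delta_i$ is $\frac12$-Lipschitz and bounded by $w_0=o(1)$. Finally, $T\ge\sqrt{2(1-\varepsilon)\log k/\log r}-2$, which gives the bound on $h$. □

## D.3 Proofs of the rates

*Proof of Thm. 1(a). Strategy.* We apply Lem. 3 along circuits through $[n]$.

Let $\beta\in\mathcal B$ be linked to $[n]$. Choose a circuit containing both and take $\beta_0=[n]$, so that $m\le n$ and (1) is the hypothesis of Lem. 3. Apply that lemma, after rescaling, to a small cube around any point in the image of $D$. It shows that each point of the open interval $\{z(\beta):z\in D\}$ has a neighbourhood on which, w.h.p. for all rivals, $g_\beta-\mathrm{id}$ varies by at most

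$$Ck^{-1}(\log k)^{16}\exp\sqrt{2\log(n-1)\log k}.\tag{3}$$

With probability as close to one as desired, $z_1(\beta)$ and $z_2(\beta)$ lie in a fixed compact subinterval. Finitely many neighbourhoods cover it, so (3) bounds $|\Delta'_\beta-\Delta_\beta|$ after enlarging $C$. By linearity, (3) bounds $W_\gamma$ whenever $\mathbf 1_\gamma\in L_0$. Lem. 2 gives the lower bound. □

*Proof of Thm. 3. Strategy.* A smallest complete questionnaire forms a single circuit with $[n]$, so both lemmas apply with $r=n-1$.

For any complete questionnaire, the class of $[n]$ spans $\mathbb R^n$ and contains a circuit. It therefore has at least $n+1$ members. If $|\mathcal B|=n$, this class is all of $\mathcal B\cup\{[n]\}$ and has exactly one linear dependency up to scale. Every member lies in a circuit, so the whole family is one circuit.

The upper bound is (3). For the lower bound, use circuit coordinates with $\beta_0=[n]$, so that $z\mapsto u$ is invertible. Write $z(\gamma)=\sum_id_iu_i$. The $d_i$ are not all equal, since $\mathbf 1_\gamma$ is not a multiple of $\mathbf 1_{[n]}$.

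Choose $d_i\ne d_{i'}$ and apply Lem. 4 with $v=e_i-e_{i'}$. The maps $\mathrm{id}+\delta_j$ are strictly increasing and preserve every success rate. By Lem. 1 they define a rival, whose contrast differs by $h|d_i-d_{i'}|$. Let $\varepsilon\downarrow0$. □

# E THE REMAINING CASES AND THE COROLLARIES

**Lemma 5** (A common scale)**.** *Let $m\ge2$ and let $N$ be large. Suppose every open cell of the grid of mesh $1/N$ on $[-1,2]^m$ contains a point $u$ with $\sum_{i=1}^mg_i(u_i)=g_0(\sum_iu_i)$, where $g_0,\dots,g_m$ are nondecreasing. Then there is $\sigma\ge0$ such that, for all $i\ge1$ and $s,t\in[0,1]$,*

$$|g_i(s)-g_i(t)-\sigma(s-t)|\le C\sigma/\sqrt N.$$

*Proof. Strategy.* We measure increments in one coordinate against increments in another.

Let $\nu,\nu'\in\{0,\dots,N\}^m$ satisfy $\sum_i\nu'_i\ge\sum_i\nu_i+2m$. Comparing a point in the cell just above $\nu/N$ with a point in the cell just below $\nu'/N$ gives

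$$\sum_ig_i(\nu_i/N)\le\sum_ig_i(\nu'_i/N).$$

So any increment of $g_i$ over $\ell$ grid steps is at most any increment of a different $g_{i'}$ over $\ell+2m$ steps. Applying this at most twice gives the same comparison with $\ell+4m$ steps for all $i,i'$, equal or not.

Take $\ell=\lfloor\sqrt N\rfloor$, and let $\mu$ be the largest increment over $\ell$ steps. For $x=N(s-t)\ge0$,

$$\mu\Big\lfloor\frac{x-2}{\ell+4m}\Big\rfloor\le g_i(s)-g_i(t)\le\mu\Big\lceil\frac{x+2}{\ell}\Big\rceil.$$

Both bounds are $\mu x/\ell+O(\mu)$, so $\sigma=\mu N/\ell$ works. □

*Proof of Thm. 1(b) and (c). Strategy.* A rival must use nearly one scale within a class, but it may rescale different classes separately.

*The sign in (b).* If the class has one member, that member is $\gamma$ and the claim is immediate. Otherwise fix a compact connected $D'\subset D$. For each circuit in the class and each choice of $\beta_0$, cover the image of $D'$ by finitely many small open cubes centred on it. For fixed $N$, w.h.p. Lem. 5 applies to every rival on every cube after rescaling, and gives a slope for each cube.

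If two cubes share an open interval in the argument of some $g_\beta$, their slopes agree up to a factor $1+O(N^{-1/2})$. These overlaps connect all the cubes. Indeed, $D'$ is connected, and any two members of the class lie in a circuit with a third member that can serve as $\beta_0$.

Hence, when $z_1,z_2\in D'$, each rival has a single $\sigma$ such that $|\Delta'_\beta-\sigma\Delta_\beta|\le C\sigma/\sqrt N$ throughout the class. We have $\sigma>0$ because $\Delta'_\beta\ne0$. By linearity the same estimate holds for $\gamma$, so the signs agree whenever $|\Delta_\gamma|>C/\sqrt N$. Since $\Delta_\gamma$ has a density, taking first $D'$ and then $N$ large proves the claim.

*Rescaled rivals.* Choose $L_*$ with $\mathbb R^n=L_0\oplus\dots\oplus L_q\oplus L_*$. Let $S$ be a linear map close to the identity that fixes $L_0$ pointwise and acts as a positive scalar on each of $L_1,\dots,L_q$. The profiles $z'_a=S^\top z_a$ satisfy $z'_a(\beta)=\langle S\mathbf 1_\beta,z_a\rangle$. They preserve success rates and rankings, so by Lem. 1 they define a rival. In case (b), scaling $L_j$ by $1+c$ gives $W_\gamma\ge c|\Delta_\gamma|$.

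In case (c), we can make $S\mathbf 1_\gamma$ nonparallel to $\mathbf 1_\gamma$. If $\mathbf 1_\gamma$ has nonzero components in two summands, rescale one of these summands other than $L_0$. Otherwise $\mathbf 1_\gamma\in L_*$, and we take $S\mathbf 1_\gamma=\mathbf 1_\gamma+c\mathbf 1_{[n]}$. The open cone

$$\{x:\langle\mathbf 1_\gamma,x\rangle>0>\langle S\mathbf 1_\gamma,x\rangle\}$$

is then nonempty. The density of $z_1-z_2$ is positive near the origin, so $z_1-z_2$ lies in this cone with a fixed positive probability. □

*Proof of Cor. 1.* By Thm. 1, (ii) and (iii) are equivalent and imply (i). If (i) holds, then for every $\gamma$ we have $\mathbf 1_\gamma\in L_j$ and $\mathbf 1_{\gamma^c}\in L_{j'}$ for some $j,j'$. These nonzero vectors sum to a nonzero vector of $L_0$, so directness forces $j=j'=0$. Hence $L_0=\mathbb R^n$.

The count in the proof of Thm. 3, which is valid for all $n\ge2$, shows that completeness requires $n$ questions. The $n$ singletons form a circuit with $[n]$, so $n$ suffice. □

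*Proof of Cor. 2.* The lower bound is Lem. 2. Adding questions only removes rivals, so Thm. 2 gives $W_{\{i\}}=O(\log k/k)$ w.h.p. for each $i<n$. These singletons and $[n]$ span $\mathbb R^n$, and the bound extends to every $\gamma$ by linearity. □
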